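# The Evaluation Game Beyond the Circle: An Entropy Law for Random Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic jailbreak benchmark is informative only until the trainer can pass it by memorizing augmented prompts. The Evaluation Game of Wang et al. models this race with group actions, and was analyzed for finite rotation groups of the circle. We treat arbitrary actions on arbitrary metric spaces. In each round, our evaluator sends a fresh random composition of $t$ primitives from a finite library, and the trainer applies one transformation to its corpus.

Let $K$ be the logarithm of the number of $\varepsilon$-balls needed to cover most of the query distribution. Every trainer needs at least $K-1$ rounds to pass. We prove that a trainer who can compose the same primitives nearly attains this bound, up to constant factors in the generalization range and in the tolerated miss ratio. For a fixed library, range and tolerance, $(K+1)\,2^{O(\sqrt{\log t})}$ rounds always suffice. For a symmetric library of volume-preserving isometries, $O((K+\log t)\log^2 t)$ rounds suffice. The general loss is optimal up to the constant in the exponent, already for a non-isometric action of a free group.

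We then characterize when audits of linearly growing depth can outlast the trainer. For a group acting on itself with exact matching, they can do so precisely when the random walk has a non-trivial Poisson boundary.

## 1 Introduction

Once a jailbreak is reported, a developer can fine-tune on it and on transformed copies of it. The model may then refuse everything the auditor tries while remaining vulnerable elsewhere. A natural response is to keep generating new tests, for instance by randomly composing known prompt transformations. How long does such an audit remain able to tell a repair from a memorized patch?

Wang, Garcia Bourrée, Kermarrec and Corruble [1] made this question precise. In their Evaluation Game, both players construct data through group actions, and fine-tuning protects an $\varepsilon$-neighborhood of the training set. Their *batch* move, which they identify with common practice, applies one transformation to the whole corpus in each round. They analyze finite cyclic groups on the circle, and leave higher dimensions, non-abelian groups and generators of infinite order untreated.

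A batch move can double the corpus, so a query distribution carrying $K$ bits cannot be covered in much fewer than $K$ rounds. The converse is the difficult direction. After $n$ rounds the trainer has chosen only $n$ transformations, and its exponentially many prompts are their ordered subproducts. So rigid a set need not fit the region that the evaluator explores. We show that against a random evaluator it can be made to fit, at a small cost.

The paper makes three contributions.

1) **An entropy law.** Against fresh random chains of $t$ primitives, a batch trainer with access to those primitives needs a number of rounds equal to the entropy of the queries, up to a factor $2^{O(\sqrt{\log t})}$ and constant-factor changes in range and tolerance. The factor is polylogarithmic for symmetric libraries of volume-preserving isometries (Theorem 4.1).

2) **Optimality of the general loss.** For a non-isometric action of a free group, we exhibit depths $t$ at which the queries carry $O(\sqrt{\log t})$ bits, while every trainer using that group needs $2^{\Omega(\sqrt{\log t})}$ rounds (Theorem 4.2).

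3) **A criterion for lasting audits.** Suppose the depth of the chains grows at most linearly with the round. A single trainer, which composes the primitives at random and never reads the queries, defeats all these audits at all ranges if and only if the entropy is sublinear. Otherwise no trainer does (Theorem 5.1). On a group with exact matching, the criterion is the Liouville property (Corollary 5.2).

## 2 Background and related work

**Dynamic evaluation.** Shirali, Abebe and Hardt [2] study benchmarks that alternate model fitting with data collection. Hughes et al. [3] show that randomly sampled prompt augmentations are effective attacks. The closest work is [1], whose rules we adopt. Its logarithmic bounds for the batch move use binary expansion in a cyclic group.

**Subproducts in finite groups.** Erdős and Rényi [4], for abelian groups, and Babai and Erdős [5], in general, cover a finite group $G$ by the subproducts of $\log_2|G|+O(\log\log|G|)$ elements. Babai and Szemerédi [6] construct related cubes from given generators. These bounds depend on the order of the group. Our groups may be infinite, and our bounds depend on the entropy of a walk that may be far from any equilibrium.

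**Entropy and boundaries.** Derriennic [7] and Kaimanovich and Vershik [8], following Avez, proved that a finitely supported random walk on a group has trivial Poisson boundary exactly when its entropy is sublinear. Corollary 5.2 turns this into a characterization by subproduct coverings.

**Techniques.** Three of our proofs build on earlier ideas.

- The general upper bound stops a martingale each time it gains a bit, as in the compression of interactive protocols [9]. The new difficulty is that the trainer cannot cut its transformations at these stopping times.
- The isometric bound adapts multilevel preconditioning [10] and the repeated-squaring solver of Peng and Spielman [11]. It also uses the observation that the support of an accurate signed approximation is a hitting set [12]. In place of spectral sparsifiers we use averages of very few group elements, which need not approximate the walk in operator norm.
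- The lower bound combines Stallings graphs [13] with a relabeling away from cuts, inspired by Plandowski and Rytter's work on word equations [14].

## 3 Framework: random audits

Logarithms are in base 2, and $C,c$ denote positive absolute constants. Transformations act on the right, so a word is applied from left to right.

### 3.1 Game description

Let $X$ be a metric space with a seed $x_0$, and let $V_\varepsilon(D)$ be the union of the open $\varepsilon$-balls centered in $D\subseteq X$. The trainer has a set $H$ of maps $X\to X$ and starts from $D_0=\emptyset$.

In round $n$ the evaluator sends a one-query batch $E_n$. The *miss ratio* $r_n$ is $1$ if this query lies outside $V_\varepsilon(D_n)$, and $0$ otherwise. The trainer then chooses $h_n\in H$ and $C_n\subseteq D_n\cup E_n$, and sets
$$D_{n+1}=D_n\cup E_n\cup C_nh_n .$$
Its choices may be adaptive, randomized and computationally unbounded. As in the cyclic walk of [1], the opening batch is $E_0=\{x_0\}$.

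### 3.2 Random chains of primitives

A *library* is a finite set $S$ of maps $X\to X$, with a probability measure $\mu$ such that $p=\min_{s\in S}\mu(s)>0$. The maps need not be invertible or continuous. A chain of *depth* $t$ produces the query
$$X_t=x_0s_1\cdots s_t,\qquad s_1,\dots,s_t\text{ independent with law }\mu .$$

A *random audit* fixes depths $t_n\ge1$. In round $n\ge1$ it sends a copy of $X_{t_n}$ that is independent of everything before. We say that *$H$ contains the library* if it contains the identity and all compositions of elements of $S$. This holds when the trainer's group contains the evaluator's group.

The library is *symmetric and isometric* if:

- $S$ consists of bijective isometries, is closed under inversion, and satisfies $\mu(s)=\mu(s^{-1})$;
- these isometries preserve a Borel measure $\mathrm{vol}$ that is positive and finite on $B(x_0,\varepsilon)$ and $B(x_0,3\varepsilon)$.

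In that case we put
$$\kappa=\log\frac{\mathrm{vol}\,B(x_0,3\varepsilon)}{\mathrm{vol}\,B(x_0,\varepsilon)} .$$
On Euclidean spaces, flat tori and spheres, $\kappa$ is at most $\log3$ times the dimension. *Exact matching* means that $X$ is countable with the discrete metric and $\varepsilon=1/4$. Then $\kappa=0$ for counting measure, and the ranges $\varepsilon$ and $4\varepsilon$ give the same coverage.

## 4 Theoretical analysis at a fixed depth

**Set up.** The *lifetime* $N(t,\varepsilon,\delta)$ is the first round $n\ge1$ at which some trainer achieves $\mathbb E r_n\le\delta$ against the audit of constant depth $t$. The *covering entropy* is
$$K(t,\varepsilon,\delta)=\log\min\{|D|:\ D\subseteq X,\ \Pr(X_t\notin V_\varepsilon(D))\le\delta\}.$$
It does not refer to the trainer's moves.

**Theorem 4.1 (Entropy law).** *Let $t\ge1$, $\varepsilon>0$ and $0<\delta<1/2$. Let $k\ge K(t,\varepsilon,\delta)+\log(1/\delta)$ be an integer, and put $d=\lceil\log(1+t/k)\rceil$.*

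*(i) For every $H$,*
$$N(t,\varepsilon,\delta)\ge K(t,\varepsilon,\delta)-1 .$$

*(ii) If $H$ contains the library, then*
$$N(t,2\varepsilon,2\delta)\le Cp^{-1}\,k\,2^{4\sqrt d}.$$

*(iii) If moreover the library is symmetric and isometric, then*
$$N(t,4\varepsilon,2\delta)\le C\,(k+d+\kappa)\,d\,(d+|S|).$$

Both upper bounds use transformations chosen before the game starts. Part (ii) comes from the following rule, which depends only on $\mu$.

> **Dyadic strategy.** In each round, independently draw $i\ge0$ with probability $\frac1{(i+1)(i+2)}$. Apply a fresh random word of $2^i$ primitives to the entire corpus.

Theorem A.4 shows that any set of words of length $t$ and probability at least $2^{-k}$ is very likely to contain a subproduct of the first $Cp^{-1}k2^{4\sqrt d}$ moves.

For part (iii), we compute the Green function of the walk by an iteration that stays in the span of the trainer's subproducts. Each step costs $O(d(d+|S|))$ rounds and reduces the mean square error by a constant factor. Once the error is exponentially small in $k$, the corpus must reach every likely region.

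**Example.** Table 1 applies parts (i) and (iii) to fixed symmetric libraries, with $\delta$ fixed.

| Action | Covering entropy | Upper bound on the lifetime |
|---|---|---|
| Translations of any order on a torus | $O(1)$ | $O(\log^3t)$ |
| Nilpotent group | $O(\log t)$ | $O(\log^3t)$ |
| Lamplighter group $(\mathbb Z/2)\wr\mathbb Z$ | $\Theta(\sqrt t)$ | $O(\sqrt t\,\log^2t)$ |
| $(\mathbb Z/2)\wr\mathbb Z^2$ | $\Theta(t/\log t)$ | $O(t(\log\log t)^2/\log t)$ |
| $(\mathbb Z/2)\wr\mathbb Z^3$, or any non-amenable group | $\Theta(t)$ | $O(t)$ |

*Table 1. The first row has fixed $\varepsilon$. In the others, the library generates the group, which acts on itself with exact matching. Lamplighters use switch–walk–switch steps.*

For lamplighters, the upper estimates on $K$ follow from the known Shannon entropies $\mathrm{Ent}(X_t)$ [8, 15], since Markov's inequality gives $K\le\mathrm{Ent}(X_t)/\delta$. The lower estimates hold because the visited lamps are uniform given the path in the base.

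The factor in part (ii) cannot be replaced by $2^{o(\sqrt d)}$, even for a symmetric walk and at range $4\varepsilon$.

**Theorem 4.2 (Optimality of the loss).** *Let the free group $F_2$ act on itself by right multiplication, with $x_0=1$ and $H=F_2$. Let $\mu$ be uniform on the two generators and their inverses. There is a metric on $F_2$ such that, for all large integers $q$ and $t=3^{21q^2}$,*
$$K(t,\tfrac14,0)\le2q,\qquad N(t,1,\tfrac12)\ \ge\ c\,3^q/q^2\ \ge\ 2^{\frac14\sqrt{\log t}} .$$

**Conclusion.** Against a trainer who has the library, entropy determines the lifetime of a random audit up to a subpolynomial factor in its depth. Theorem 4.2 shows that the remaining structure of the action can account for a factor of the kind allowed in part (ii).

## 5 Audits over an infinite horizon

An audit of fixed depth is eventually memorized, so we now let the depth grow. An audit has *bounded speed* if $t_n\le vn$ for some constant $v$.

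**Theorem 5.1 (Dichotomy).** *For any library on any metric space, the following are equivalent.*

*(a) $K(t,\varepsilon,\delta)=o(t)$ for all $\varepsilon>0$ and $0<\delta<1/2$.*

*(b) For every $\varepsilon>0$ and every random audit of bounded speed, some trainer, with some $H$, achieves $\mathbb Er_n\to0$.*

*(c) For every $\varepsilon>0$ and every random audit of bounded speed, the dyadic strategy achieves $\mathbb Er_n\to0$.*

Now let $S$ generate a group $G$, take $X=G$ and $x_0=1$, and let $h_\mu=\lim_t\mathrm{Ent}(X_t)/t$. We use two results from [7, 8]. First, $h_\mu=0$ if and only if the Poisson boundary is trivial, which is called the *Liouville property*. Second,
$$-\tfrac1t\log\mu^{*t}(X_t)\longrightarrow h_\mu\quad\text{in probability}.\tag{1}$$

**Corollary 5.2 (The Poisson boundary decides the game).** *Consider $G$ acting on itself with exact matching.*

*(a) If the walk is not Liouville and $v>1/h_\mu$, then the audit $t_n=\lceil vn\rceil$ achieves $\mathbb Er_n\to1$ against every trainer and every $H$.*

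*(b) If the walk is Liouville, then against every random audit of bounded speed the dyadic strategy almost surely has $r_n=0$ for all large $n$. This remains true if in round $n$ the evaluator draws $2^{o(n)}$ chains of depth $t_n$ and chooses among them after inspecting $D_n$.*

Case (b) includes all groups of subexponential growth and some of exponential growth. If $G$ is infinite, the trainer leaves infinitely many queries uncovered in every round, yet the audit eventually sees none of them.

**Example: why chains must be fresh.** Positive entropy does not protect an evaluator who simply extends its last public query. In $(\mathbb Z/2)\wr\mathbb Z$, let $\tau$ be the shift and $a$ the lamp switch, and take $\mu$ uniform on $S=\{\tau,a\tau\}$. Then $h_\mu=1$. Suppose the evaluator appends $v$ letters per round, and fix any $m\ge1$.

The trainer first plays $\tau^{v},\tau^{2v},\dots,\tau^{2^{m-1}v}$, and then the pair of primitives $v$ times. It now holds $\tau^{vn}S^v$ for every $n<2^m$. The query of round $n$ is $x=f\tau^{vn}$ for some lamp configuration $f$. Since lamp configurations commute,
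$$xS^v=\tau^{vn}S^v\cdot\tau^{-v(n+1)}f\tau^{v(n+1)} .$$
One batch move therefore covers every possible next query, and $r_n=0$ for $m+2v<n\le2^m$.

## 6 Limitations and broader impacts

**Limitations.** Our evaluators compose independent random primitives. An evaluator free to choose any word of length at most $vn$ wins, for large $v$, on every group of exponential growth, by counting. We do not know whether the trainer can always defeat such an evaluator on groups of subexponential growth.

The upper bounds require $H$ to contain the library, so they do not replace the analysis of mismatched cyclic groups in [1]. We do not claim that the logarithmic factors in Theorem 4.1(iii) are optimal. Like [1], we charge the trainer for rounds and not for corpus size. We report no experiments.

**Broader impacts.** The dyadic strategy shows how a trainer could pass some audits without repairing the model. The results also tell auditors what to control: entropy at the scale at which fine-tuning generalizes. The evaluator's guarantees in Theorem 4.1(i) and Corollary 5.2(a) hold whatever transformations the batch trainer uses.

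## 7 Conclusion

For random audits against a batch trainer who has the library, the lifetime of the Evaluation Game is governed by the covering entropy of the queries. This holds for every action, with a loss that is optimal up to the constant in its exponent. On groups with exact matching, random audits of bounded speed can stay informative indefinitely exactly when the Poisson boundary is non-trivial.

## A Theory Appendix

Sections A.1, A.2 and A.3 prove the three parts of Theorem 4.1. Section A.4 proves Theorem 4.2, and Section A.5 proves the results of Section 5. Auxiliary notation is local to each section.

### A.1 Preliminaries

A *subproduct* of $h_0,\dots,h_{n-1}$ is the ordered product of a possibly empty subsequence. If the trainer always takes $C_n=D_n\cup E_n$, then $D_n$ contains $x_0g$ for every such subproduct $g$.

**Lemma A.1 (Counting).** *Always $|D_n|<2^{n+1}$. If $n\ge1$ and $\mathbb Er_n\le\delta$, then some possible value $D$ of $D_n$ satisfies $\Pr(X_{t_n}\notin V_\varepsilon(D))\le\delta$. In particular $K(t_n,\varepsilon,\delta)\le n+1$.*

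*Proof.* The size bound follows from $|D_{n+1}|\le2|D_n|+2$. The second claim follows by averaging, since the query is independent of $D_n$. ∎

This proves Theorem 4.1(i).

**Lemma A.2 (Heavy centers).** *If $k\ge K(t,\varepsilon,\delta)+\log(1/\delta)$, there is a set $Z$ of at most $2^k$ points such that $\Pr(X_t\notin V_\varepsilon(Z))\le2\delta$, and $\Pr(X_t\in B(z,\varepsilon))\ge2^{-k}$ for every $z\in Z$.*

*Proof.* From an optimal cover, discard the balls of probability below $2^{-k}$. Their total probability is at most $\delta$. ∎

### A.2 Arbitrary actions

In this section words are formal strings over $S$. The mass $\mu(u)$ of a word is the product of the masses of its letters. For a set $\mathcal P$ of words, put $\mu(\mathcal P)=\sum_{u\in\mathcal P}\mu(u)$ and $\mathcal P/u=\{w:uw\in\mathcal P\}$. The *depth* of $\mathcal P$ is the greatest length of its words. If $\mathcal P$ is prefix-free, then so is $\mathcal P/u$, and both have mass at most $1$.

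Let $h_0,h_1,\dots$ be the words of the dyadic strategy. Let $T(\mathcal P)$ be the least $n$ such that a subproduct of $h_0,\dots,h_{n-1}$ lies in $\mathcal P$. This is a stopping time of an i.i.d. sequence. Restarting at time $T(\mathcal Q)$ gives
$$\mathbb ET(\mathcal P)\le\mathbb ET(\mathcal Q)+\max_{u\in\mathcal Q}\mathbb ET(\mathcal P/u).\tag{2}$$

**Lemma A.3 (Hitting a stopping set).** *Let $q\ge1$ be an integer. If $\mathcal P$ is prefix-free, of depth at most $2^{q^2}$ and of mass at least $p/4$, then $\mathbb ET(\mathcal P)\le Cp^{-1}2^{4q}$.*

*Proof.* Put $b=2^q$, $a=p/(2b)\le p/4$ and $W=(q^2+2)^3$. For $0\le i\le q$, let $f_i$ be the maximum of $\mathbb ET(\mathcal P)$ over prefix-free sets of depth at most $b^i$ and mass at least $a$.

**Sampling.** Let $\ell\le b^q$, and wait successively for one word of each length in the binary expansion of $\ell$. This takes expected time at most $\sum_{i=0}^{q^2}(i+1)(i+2)\le W$. It produces a $\mu$-random word of length $\ell$, independent of the waiting time. Repeating until success gives
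$$\mathbb ET(\mathcal Q)\le W/\mu(\mathcal Q)\qquad\text{for }\mathcal Q\subseteq S^\ell .\tag{3}$$
In particular $f_0\le W/a$.

**Splitting.** We claim that every prefix-free $\mathcal P$ of depth at most $b^i$ satisfies
$$\mu(\mathcal P)\ge a^2/p\quad\Longrightarrow\quad\mathbb ET(\mathcal P)\le2f_i .\tag{4}$$
We may assume $\mu(\mathcal P)<a$. Let $\mathcal Q$ consist of the prefix-minimal words $u$ with $\mu(\mathcal P/u)\ge a$. This set is prefix-free, has depth at most $b^i$, and does not contain the empty word. Every word of $\mathcal P$ has exactly one prefix in $\mathcal Q$.

If $u=u's\in\mathcal Q$ with $s\in S$, then $a>\mu(\mathcal P/u')\ge p\,\mu(\mathcal P/u)$. Hence
$$a^2/p\le\mu(\mathcal P)=\sum_{u\in\mathcal Q}\mu(u)\mu(\mathcal P/u)\le\mu(\mathcal Q)\,a/p .$$
So $\mu(\mathcal Q)\ge a$, and (2) gives (4).

**Localizing.** Let $i<q$, and let $\mathcal P$ be prefix-free, of depth at most $b^{i+1}$ and of mass at least $a$. We may assume that it does not contain the empty word. For some $0\le j<b$, its words of length in $(jb^i,(j+1)b^i]$ form a set $\mathcal P'$ of mass at least $a/b=2a^2/p$. Put
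$$\mathcal Q=\{u\in S^{jb^i}:\ \mu(\mathcal P'/u)\ge a^2/p\}.$$
Since $\mu(\mathcal P')\le\mu(\mathcal Q)+a^2/p$, we have $\mu(\mathcal Q)\ge a^2/p$. Each $\mathcal P'/u$ with $u\in\mathcal Q$ has depth at most $b^i$. By (2), (3) and (4),
$$f_{i+1}\le Wp/a^2+2f_i .$$
Therefore $f_q\le2^{q+1}Wp/a^2=8p^{-1}2^{3q}(q^2+2)^3\le Cp^{-1}2^{4q}$. ∎

**Theorem A.4 (Hitting rare sets).** *Let $t,k\ge1$ be integers and $d=\lceil\log(1+t/k)\rceil$. If $\mathcal A\subseteq S^t$ and $\mu(\mathcal A)\ge2^{-k}$, then*
$$\Pr\big(T(\mathcal A)>Cp^{-1}k\,2^{4\sqrt d}\big)\le8^{-k}.$$

*Proof.* Put $M(u)=\mu(\mathcal A/u)$. Suppose $|u|<t$ and $M(u)>0$. Append random letters to $u$, and stop as soon as $M$ reaches $2M(u)$, or $2^d$ letters have been added, or the total length is $t$.

Along this process $M$ is a martingale, and one letter multiplies it by at most $1/p$. Its stopped value thus has mean $M(u)$ and is at most $2M(u)/p$. So this value is at least $M(u)/2$ with probability at least $p/4$. The corresponding extensions form a prefix-free set $\mathcal P_u$ of depth at most $2^d$ and mass at least $p/4$.

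Start from the empty word, and repeatedly extend the current word $u$ by any element of $\mathcal P_u$. An extension that fails to double $M$ has length $2^d$ or is the last one. There are at most $\lceil t/2^d\rceil\le k$ such extensions, and each at worst halves $M$. Since $M$ starts at $2^{-k}$ or more and never exceeds $1$, at most $2k$ extensions double it. After at most $3k$ extensions we reach a word of length $t$ with $M>0$, that is, a word of $\mathcal A$.

Let $f$ be the bound of Lemma A.3 for $q=\lceil\sqrt d\,\rceil$, and divide the rounds into blocks of length $\lceil8f\rceil$. By Markov's inequality, each block supplies the next extension with conditional probability at least $7/8$. If $6k$ blocks do not suffice, then at least $3k$ of them fail. This has probability at most $2^{6k}8^{-3k}=8^{-k}$. ∎

*Proof of Theorem 4.1(ii).* For each center $z$ of Lemma A.2, apply Theorem A.4 to $\{u\in S^t:x_0u\in B(z,\varepsilon)\}$. With probability at least $1-4^{-k}$, the corpus meets all these balls within the stated number of rounds. It then covers $V_\varepsilon(Z)$ at range $2\varepsilon$. Fix a sequence of moves for which this happens. ∎

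### A.3 Symmetric isometric actions

We work in real $L^2(X,\mathrm{vol})$. The operators $\rho(g)f(x)=f(xg^{-1})$ are unitary and satisfy $\rho(gh)=\rho(h)\rho(g)$. Put
$$P=\sum_{s\in S}\mu(s)\rho(s),\qquad Q=\tfrac12(I+P),\qquad\gamma=2^{-d},\qquad A=(1+\gamma)I-Q .$$
By symmetry, $Q$ is self-adjoint with spectrum in $[0,1]$. We use the mutually dual norms
$$\|f\|_+^2=\langle f,Af\rangle,\qquad\|f\|_-^2=\langle f,A^{-1}f\rangle .$$
A *lazy letter* is the identity with probability $1/2$, and otherwise has law $\mu$. A lazy word $h$ of $\ell$ independent letters satisfies $\mathbb E\rho(h)=Q^\ell$.

**Lemma A.5 (Dyadic sums).** *Let $j$ range over a subset of $\{0,\dots,d\}$, and let $m_j$ be integers with $2m_j\ge2^j-1$. For all vectors $f$ and $\psi_j$,*
$$\sum_j2^j\|Q^{m_j}f\|^2\le4\|f\|_-^2,\qquad\Big\|\sum_jQ^{m_j}\psi_j\Big\|_+^2\le4\sum_j2^{-j}\|\psi_j\|^2 .$$
*Moreover, $\sum_{j=0}^d2^jQ^{2^{j+1}-2}\succeq\frac12A^{-1}$.*

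*Proof.* For $x\in[0,1]$ let $F(x)=\sum_{0\le i<2^d}x^i$. Since $x^{2^d}\le\gamma F(x)\le1$,
$$(1+\gamma-x)F(x)=1-x^{2^d}+\gamma F(x)\in[1,2].$$
Grouping the powers of $x$ into dyadic blocks gives
$$\sum_{j=0}^d2^jx^{2^j-1}\le2F(x),\qquad\sum_{j=0}^d2^jx^{2^{j+1}-2}\ge\tfrac12F(x).$$
The spectral theorem yields the first and third claims. The first says that $f\mapsto(2^{j/2}Q^{m_j}A^{1/2}f)_j$ has norm at most $2$. The second is the same bound for the adjoint map. ∎

**Lemma A.6 (Sampling noise).** *Let $U$ be the average of $\rho(h)$ over $L$ independent lazy words of length $\ell$. For a fixed $f$,*
$$\mathbb E\|(U-Q^\ell)f\|^2\le\frac{\min\{\|f\|^2,\ 2\ell\|f\|_+^2\}}L,\qquad\mathbb E\|(U-Q^\ell)f\|_-^2\le\frac{2|S|\ell}L\|f\|^2 .$$

*Proof.* By independence we may take $L=1$. The first expectation equals $\langle f,(I-Q^{2\ell})f\rangle$, and $1-x^{2\ell}\le\min\{1,2\ell(1-x)\}$ on $[0,1]$.

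For the second, every vector $u$ satisfies
$$\sum_{s\in S}\tfrac{\mu(s)}2\|(\rho(s)^*-I)u\|^2=2\langle u,(I-Q)u\rangle\le2\|u\|_+^2 .$$
By duality, $\frac{\mu(s)}2\|(\rho(s)-I)g\|_-^2\le2\|g\|^2$ for each $s\in S$ and each vector $g$. Hence a lazy letter $s$ satisfies
$$\mathbb E\|(\rho(s)-Q)g\|_-^2\le\mathbb E\|(\rho(s)-I)g\|_-^2\le2|S|\,\|g\|^2 .$$
For $h=s_1\cdots s_\ell$, write
$$(\rho(h)-Q^\ell)f=\sum_{i=1}^\ell Q^{\ell-i}(\rho(s_i)-Q)\,\rho(s_1\cdots s_{i-1})f .$$
The terms are martingale differences, and $Q$ is a contraction for $\|\cdot\|_-$. Summing their second moments proves the claim. ∎

The next lemma gives an approximate inverse of $A$ built from few words, whatever the dimension of the space.

**Lemma A.7 (A preconditioner made of subproducts).** *There is a random operator $R$, which is a linear combination of the $\rho(g)$ over the subproducts $g$ of $20|S|d+80d^2$ random words, such that*
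$$\mathbb ER\succeq\tfrac12A^{-1},\qquad\mathbb E\|Rf\|_+^2\le128\|f\|_-^2\quad\text{for every }f .$$

*Proof.* For $0\le j<d$, let $U_j$ and $V_j$ be averages as in Lemma A.6 with $\ell=2^j$, using $20|S|$ and $80d$ words respectively. All the words are independent. Define
$$f_0=f,\quad f_{j+1}=U_jf_j,\qquad g_d=2^df_d,\quad g_j=V_jg_{j+1}+2^jf_j,\qquad Rf=g_0 .$$
List the words in the order $U_0,\dots,U_{d-1},V_{d-1},\dots,V_0$. Expanding $R$ produces only subproducts of this list. By independence, $\mathbb ER=\sum_{j=0}^d2^jQ^{2^{j+1}-2}$, and Lemma A.5 gives the first inequality.

**Upward sweep.** Put $\Phi=\sum_{j=0}^d2^j\,\mathbb E\|f_j\|^2$ and $\xi_i=(U_i-Q^{2^i})f_i$. Then
$$f_j=Q^{2^j-1}f+\sum_{i<j}Q^{2^j-2^{i+1}}\xi_i .$$
The $\xi_i$ are martingale differences, so these terms are orthogonal in expectation. Apply Lemma A.5 to $f$, and to each $\xi_i$ over the indices $j\ge i+2$. Treat $j=i+1$ separately. With Lemma A.6, this gives
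$$\Phi\le4\|f\|_-^2+\sum_{i<d}\big(2^{i+1}\mathbb E\|\xi_i\|^2+4\,\mathbb E\|\xi_i\|_-^2\big)\le4\|f\|_-^2+\frac{2+8|S|}{20|S|}\,\Phi .$$
Hence $\Phi\le8\|f\|_-^2$.

**Downward sweep.** Put $\eta_d=0$ and $\eta_j=(V_j-Q^{2^j})g_{j+1}$ for $j<d$. Let $\psi_j=2^jf_j+\eta_j$ and $\Psi=\sum_{j=0}^d2^{-j}\,\mathbb E\|\psi_j\|^2$. Then
$$g_j=\sum_{i\ge j}Q^{2^i-2^j}\psi_i .$$
Lemma A.5 gives $\mathbb E\|g_0\|_+^2\le4\Psi$. Applied over the indices $i\ge j+2$, it also gives $\mathbb E\|g_{j+1}-\psi_{j+1}\|_+^2\le4\Psi$.

The operator $V_j$ is independent of $\psi_{j+1}$ and of $g_{j+1}-\psi_{j+1}$. Apply the first inequality of Lemma A.6 to each of these two vectors:
$$\mathbb E\|\eta_j\|^2\le\frac2{80d}\big(\mathbb E\|\psi_{j+1}\|^2+2^{j+1}\cdot4\Psi\big)\le\frac{2^j\Psi}{4d}.$$
Thus $\Psi\le2\Phi+2\sum_{j<d}2^{-j}\mathbb E\|\eta_j\|^2\le2\Phi+\Psi/2$. We conclude that $\mathbb E\|Rf\|_+^2\le4\Psi\le16\Phi\le128\|f\|_-^2$. ∎

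*Proof of Theorem 4.1(iii).* Let $u$ be the indicator of $B(x_0,\varepsilon)$. With independent copies $R_n$ of $R$, define
$$y_0=0,\qquad y_{n+1}=y_n+\tfrac1{256}R_n(u-Ay_n),\qquad e_n=A^{-1}u-y_n .$$
For each step of this iteration, the trainer plays the letters of $S$ and then the words of $R_n$. By induction, $y_n$ is a linear combination of indicators of $\varepsilon$-balls centered in the corpus obtained after $Cn\,d(d+|S|)$ rounds.

We have $e_{n+1}=e_n-\frac1{256}R_nAe_n$ and $\|Ae_n\|_-=\|e_n\|_+$. Lemma A.7 therefore gives
$$\mathbb E\|e_{n+1}\|_+^2\le\Big(1-\frac1{256}+\frac{128}{256^2}\Big)\mathbb E\|e_n\|_+^2=\frac{511}{512}\,\mathbb E\|e_n\|_+^2 .$$
Since $A\succeq2^{-d}I$, for each $n$ some choice of the words satisfies
$$\|e_n\|\le2^d\,(511/512)^{n/2}\,\|u\| .\tag{5}$$

Let $z$ be a center from Lemma A.2, and let $u_z$ be the indicator of $B(z,2\varepsilon)$. The ball $B(z,\varepsilon)$ contains a point of the orbit of $x_0$, so $\|u_z\|^2\le2^\kappa\|u\|^2$. The function $P^tu$ is the expected indicator of $B(X_t,\varepsilon)$, so $\langle u_z,P^tu\rangle\ge2^{-k}\|u\|^2$. Now
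$$A^{-1}=2\sum_{i\ge0}(1+2\gamma)^{-i-1}P^i ,$$
and every term preserves non-negative functions. Using $\gamma\le1/2$ and $\gamma t\le k$, we get
$$\langle u_z,A^{-1}u\rangle\ge(1+2\gamma)^{-t}\,2^{-k}\|u\|^2\ge16^{-k}\|u\|^2 .$$

For some $n\le C(k+d+\kappa)$, inequality (5) makes $|\langle u_z,e_n\rangle|$ smaller than this, for all $z\in Z$ at once. Then $\langle u_z,y_n\rangle\ne0$, so some corpus point lies within $3\varepsilon$ of $z$. The corpus therefore covers $V_\varepsilon(Z)$ at range $4\varepsilon$. ∎

### A.4 Optimality of the general loss

We label words by a hierarchical pattern that is hard to assemble from a small dictionary. The trainer may use arbitrarily long group elements and exploit cancellation, so we first show that cancellation does not help it avoid a dictionary.

Let $w$ be odd. A reduced word is *$w$-non-repeating* if its subwords of length $w$ at different positions are neither equal nor mutually inverse.

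**Lemma A.8 (Removing cancellation).** *Let $g_1,\dots,g_M$ be $w$-non-repeating words that are subproducts of elements $h_1,\dots,h_m$ of a free group. There is a dictionary of at most $6m$ words such that each $g_j$ is a concatenation, without cancellation, of at most $14Mmw$ dictionary words.*

*Proof.* **Segments.** Write each $h_i$ as a reduced word, and reduce the product for $g_j$ from left to right. Each new factor cancels a suffix of the current word and adds at most one surviving interval. Each cancellation against an earlier interval either exhausts that interval or is the last one for the new factor. So the factors split into at most $5m$ *segments*: at most $2m$ pairs that cancel each other, and at most $m$ survivors whose concatenation is $g_j$.

The *window* of a position in a word is the subword of length $w$ centered there, if it fits. Call a position *marginal* if it is among the first or last $(w-1)/2$ positions of its segment. For every product and every marginal position, record its window in $h_i$ and, if it survives, its window in $g_j$. At most $10Mmw$ windows are recorded. Let $\mathcal Z$ consist of these windows and their inverses.

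**Relabeling.** Introduce a new letter $[u]$ for each window $u\notin\mathcal Z$, with $[u^{-1}]=[u]^{-1}$. In every $h_i$ and every $g_j$, write $[u]$ at each position whose window is $u\notin\mathcal Z$, and keep the old letter elsewhere. Call the resulting words $h_i'$ and $g_j'$.

Consider two positions that cancel in one of the products, or a surviving position and its image in $g_j$. If they are marginal, both keep their old letters. Otherwise their windows lie inside the segments, and are respectively inverse or equal. In both cases the labels still match. So $g_j'$ is the same subproduct of the $h_i'$, in a larger free group.

Replacing each $[u]$ by the central letter of $u$ sends $g_j'$ to $g_j$ letter by letter, so $g'_j$ is reduced. Since $g_j$ is non-repeating, $g_j'$ contains each new letter at most once, counting inverses. For the same reason it has at most $10Mmw+w\le11Mmw$ positions with old letters.

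**Dictionary.** By [13], the subgroup generated by the $h_i'$ has a finite connected labeled graph with a base vertex. The graph has cycle rank at most $m$, and every other vertex has degree at least two. Each reduced word of the subgroup labels a non-backtracking loop at the base.

Cut the graph into arcs at the base and at the vertices of degree at least three. If there are $\alpha$ arcs and $\beta$ such vertices, then $\alpha-\beta+1\le m$ and $2\alpha\ge3(\beta-1)$. Hence $\alpha\le3m$.

The loop of $g_j'$ is a concatenation of oriented arcs. An arc carrying a new letter is used at most once, and each use of another arc consumes an old letter. So there are at most $3m+11Mmw$ uses. The labels of the oriented arcs, projected to the old alphabet, form the dictionary. ∎

**The hierarchy.** Fix $q$, and put $J=4q$ and $\ell=5q$. For $0\le j\le J$, let $\Sigma_j=\{0,1,2\}^{\ell-j}$, viewed as an alphabet. The *class* of a symbol is the string of its first $q$ digits.

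For a string $\sigma$ over $\Sigma_j$ with $j<J$, define a string $\partial\sigma$ over $\Sigma_{j+1}$ as follows. Scan $\sigma$, and output $x$ for each occurrence of the symbol $x0$ immediately followed by the symbol $x1$. Such occurrences cannot overlap. The two symbols are the *parents* of the output, and they share its class.

**Lemma A.9 (Few classes from a dictionary).** *Let $\mathcal U$ be a set of strings over $\Sigma_0$. Consider all concatenations $\sigma$ of strings from $\mathcal U$ and fewer than $2^J$ extra symbols, in any order. The first symbol of $\partial^J\sigma$, when it exists, takes at most $2(J+1)|\mathcal U|$ values.*

*Proof.* Let $Y$ be the set of classes of the first and last symbols of the strings $\partial^ju$, for $u\in\mathcal U$ and $0\le j\le J$. We show that the first symbol of $\partial^J\sigma$ lies in $Y$.

Call a symbol of $\partial^j\sigma$ *internal* if its $2^j$ ancestors in $\sigma$ all lie in one piece $u\in\mathcal U$ of the concatenation. By induction on $j$, the symbols internal to that piece are consecutive and spell $\partial^ju$.

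Fix a class $y\notin Y$. An internal symbol of class $y$ is neither first nor last in its run, so both its neighbors are internal to the same piece. Any child of this symbol is therefore internal. Consequently, a non-internal symbol of class $y$ at a level $j\ge1$ has two non-internal parents.

At level $J$, such a symbol would have $2^J$ distinct extra symbols as ancestors, which is impossible. So every symbol of class $y$ in $\partial^J\sigma$ is internal. It then has a predecessor, and is not the first symbol. ∎

*Proof of Theorem 4.2.* **The metric.** For each letter of $F_2$, number the three letters that may follow it in a reduced word by $0,1,2$. A reduced block of $\ell+1$ letters then encodes a symbol of $\Sigma_0$. Let $\sigma(g)$ be the string encoded by the consecutive complete blocks of $g$.

For $q\ge1$, put $t=3^{21q^2}$ and $w=2\lceil\log t\rceil+1$. Call $g$ *$q$-good* if its length lies in $[t/4,t]$, it is $w$-non-repeating, and $\partial^J\sigma(g)$ is non-empty. The length intervals for different $q$ are disjoint.

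Label a $q$-good word by the first symbol of $\partial^J\sigma(g)$, which lies in $\{0,1,2\}^q$. Give all remaining words one further label. Put distinct words at distance $1/10$ if their labels agree, and at distance $1$ otherwise. This is a metric, and its open balls of radius between $1/4$ and $1$ are the label classes. For large $q$, words of length at most $t$ carry at most $2\cdot3^q\le4^q$ labels. Hence $K(t,\frac14,0)\le2q$.

**Typical words are good.** The word $X_t$ is distributed as a prefix, of independent length, of a uniform infinite reduced word. Its length lies in $[t/4,t]$ with probability tending to one.

Two given windows of the infinite word are equal with probability at most $3^{-w}$, as one sees by revealing the letters from left to right. The same bound holds for disjoint windows to be mutually inverse. Overlapping windows cannot be mutually inverse, because the center of the reflection would be a self-inverse letter or a cancelling pair. Since $t^23^{-w}\to0$, the word $X_t$ is non-repeating with probability tending to one.

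The infinite word encodes i.i.d. uniform symbols. Cut an i.i.d. uniform string over $\Sigma_j$ after each pair $(x0)(x1)$. The resulting stretches are i.i.d., and their outputs are uniform by symmetry. Testing disjoint pairs of positions shows that the mean length of a stretch is at most $6|\Sigma_j|\le3^{\ell+2}$.

By Wald's identity at each level, the expected number of symbols of $\Sigma_0$ read before the first symbol of level $J$ is produced is at most $3^{(\ell+2)J}=3^{20q^2+8q}$. This is $o(t/\ell)$. So, for large $q$, the word $X_t$ is $q$-good with probability at least $3/4$. The first symbol of level $J$ in the infinite word is uniform, so each label in $\{0,1,2\}^q$ has probability at most $3^{-q}$.

**The lifetime.** Suppose that $\mathbb Er_n\le1/2$ at range $1$. We may assume $2n\le3^q$. By Lemma A.1, some value of $D_n$ covers half of the query distribution. It must then contain $q$-good words $g_1,\dots,g_M$ with distinct labels, where $3^q/4\le M\le3^q$.

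These words are subproducts of $m=2n$ elements: the $n$ earlier queries, followed by $h_0,\dots,h_{n-1}$. Apply Lemma A.8. For each dictionary word and each of the $\ell+1$ block alignments, put into $\mathcal U$ the string encoded by its complete blocks. Then $|\mathcal U|\le6m(\ell+1)$.

Each $\sigma(g_j)$ is a concatenation of strings from $\mathcal U$ and extra symbols, one for each block that straddles a cut. Since $w=O(q^2)$, for large $q$ the number of extra symbols is at most
$$14Mmw\le14\cdot9^qw<16^q=2^J .$$
Lemma A.9 gives $M\le12m(\ell+1)(J+1)$, so $n\ge c\,3^q/q^2$. The last inequality of the theorem follows from $\frac14\sqrt{21\log3}<\log3$. ∎

### A.5 The infinite game

*Proof of Theorem 5.1.* Clearly (c) implies (b).

**(b) implies (a).** Suppose that $K(t,\varepsilon,\delta)\ge\eta t$ for some $\eta>0$ and infinitely many $t$. Along a subsequence of these $t$, use depth $t$ in round $n=\lceil\eta t/2\rceil$. Use depth $1$ in all other rounds. This audit has bounded speed. By Lemma A.1, every trainer has $\mathbb Er_n>\delta$ infinitely often.

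**(a) implies (c).** Fix $v$, $\varepsilon$ and $\delta$, and let $k_n=\lceil\eta n\rceil$ for a small $\eta>0$. For large $n$, condition (a) gives $k_n\ge K(t,\varepsilon/2,\delta)+\log(1/\delta)$ for all $t\le vn$. For these $t$, the number of rounds in Theorem A.4 is at most
$$Cp^{-1}(\eta n+1)\,2^{4\sqrt{\lceil\log(1+v/\eta)\rceil}} .\tag{6}$$
If $\eta$ is small enough, this is below $n$ for all large $n$. Lemma A.2 and Theorem A.4 then give $\mathbb Er_n\le2\delta+4^{-k_n}$. Since $\delta$ is arbitrary, $\mathbb Er_n\to0$. ∎

*Proof of Corollary 5.2.* **(a)** Choose $\theta$ with $1/v<\theta<h_\mu$. The query is independent of $D_n$, and $|D_n|<2^{n+1}$. Hence
$$1-\mathbb Er_n\le2^{n+1-\theta t_n}+\Pr\big(\mu^{*t_n}(X_{t_n})>2^{-\theta t_n}\big).$$
Both terms tend to zero, the second by (1).

**(b)** Let $t_n\le vn$. Choose $\eta$ so that (6) is eventually below $n$, and put $k_n=\lceil\eta n\rceil$. Let
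$$Z_n=\{g\in G:\ \mu^{*t_n}(g)\ge2^{-k_n}\}.$$
Then $|Z_n|\le2^{k_n}$, and Theorem A.4 gives $\Pr(Z_n\not\subseteq D_n)\le4^{-k_n}$ for large $n$. This bound uses only the seed, so it holds whatever the evaluator sends.

Since $h_\mu=0$, there is an integer $b$ with $\mathrm{Ent}(X_b)\le\eta b/(2v)$. Split a chain of depth $t_n$ into blocks of $b$ letters, with products $W_1,W_2,\dots$, and a remainder. Then
$$-\log\mu^{*t_n}(X_{t_n})\le b\log(1/p)+\sum_{i\le t_n/b}-\log\mu^{*b}(W_i).$$
The sum has at most $vn/b$ terms, which are independent and lie in $[0,b\log(1/p)]$. Its mean is at most $\eta n/2$. By Hoeffding's inequality, $\Pr(X_{t_n}\notin Z_n)$ is exponentially small in $n$.

The same is true of the probability that any of $2^{o(n)}$ chains ends outside $Z_n$. By the Borel–Cantelli lemma, almost surely all chains drawn in round $n$ end in $Z_n\subseteq D_n$ for every large $n$. ∎
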